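# Sequential Monte Carlo particle systems: forgetting of initial conditions and cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the joint law of all $N$ particles in a sequential Monte Carlo algorithm, and its dependence on the initial configuration. The mutation kernels need not have densities and selection need not be weak. For every stable time-homogeneous model with potential bounded above and away from zero, the particle system is shown to forget its initial configuration in total variation at the same time, to first order, as $N$ independent draws from the exact flow. There is a cutoff at $\log N/(2\log(1/\rho_H))$, where $\rho_H$ is the forgetting rate of the flow in Hellinger distance. Under drift conditions valid on non-compact spaces, forgetting is shown to be exponential at a rate which does not depend on $N$. The latter result applies to tempering with random walk Metropolis moves and resolves a difficulty raised by Whiteley.

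## 1 Introduction

A sequential Monte Carlo (SMC) algorithm approximates a flow of probability measures by repeatedly weighting, resampling and moving $N$ particles [4]. Most of its stability theory concerns the average of one test function over the particles. The particles together form a Markov chain, however, and the most basic stability property of a Markov chain is that its law ceases to depend on the starting point. This article determines when that happens. The question already arises in a standard example.

### 1.1 A motivating example

Let $\pi$ be a density on $\mathbb R^d$ and let $0<\tau_0\le\dots\le\tau_n=1$. Set $G_k\propto\pi^{\tau_{k+1}-\tau_k}$, and let $M_k$ be a random walk Metropolis kernel with invariant density proportional to $\pi^{\tau_k}$. Given the population $\zeta_k=(\zeta_k^1,\dots,\zeta_k^N)$, the SMC sampler [5] draws the members of $\zeta_{k+1}$ independently from
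$$\frac{\sum_i G_k(\zeta_k^i)M_{k+1}(\zeta_k^i,\cdot)}{\sum_i G_k(\zeta_k^i)}.$$

Whiteley [15] showed that the exact flow forgets its initial distribution exponentially fast, and bounded the error of a particle average uniformly in $n$. These bounds do not say whether $\zeta_n$ itself remembers $\zeta_0$. The appendix of [15] examines when the chain $(\zeta_k)$ inherits a geometric drift. It ends by pointing to the difficulty of finding accompanying minorization constants which do not deteriorate with $N$.

There are two obstacles. First, Metropolis kernels have atoms. Suppose $G_k\equiv1$ and $M_k(x,\cdot)=a\delta_x+(1-a)\nu$ with $\nu$ non-atomic. If all particles start at $x$, about $Na^t$ of them are there after $t$ steps, so no fixed number of steps gives a minorization uniform in $N$. Second, when selection is strong, a step-by-step coupling of two populations can create disagreements faster than it removes them.

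### 1.2 Summary of results

Informally, the assumptions are that:

- the potentials are bounded above, and selection followed by mutation preserves a geometric drift for functions $V$ and $V^2$;
- the exact flow forgets exponentially fast, and its normalized multi-step potentials are bounded.

Write $P_{k:n}$ for the transition kernel of the particle chain and $\eta_\xi$ for the empirical measure of a configuration $\xi$. Theorem 1 (section 4) provides $\theta<1$ such that, for all sufficiently large $N$, all times and all configurations,
$$\|P_{k:n}(\xi,\cdot)-P_{k:n}(\xi',\cdot)\|_{tv}\le\sqrt N\,\theta^{n-k}\,\big[\eta_\xi(V^2)+\eta_{\xi'}(V^2)\big].\tag{1}$$
Theorem 3 (section 6) applies this to the example above, for every tempering schedule.

Theorem 2 (section 5) identifies the forgetting time when the potentials are also bounded away from zero. In a time-homogeneous model, let $\rho_H$ be the geometric rate at which the flow forgets in Hellinger distance. Let $t_N(\varepsilon)$ be the first $t$ at which $\|P_{0:t}(\xi,\cdot)-P_{0:t}(\xi',\cdot)\|_{tv}\le\varepsilon$ for all $\xi,\xi'$. Then, for every $\varepsilon\in(0,1)$,
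$$\lim_{N\to\infty}\frac{t_N(\varepsilon)}{\log N}=\frac1{2\log(1/\rho_H)}.\tag{2}$$
This is also the limit for $N$ independent exact samples. So, although related particles may jointly reveal more about their ancestors than any one of them does, the dependence created by resampling costs nothing to first order. For kernels of Metropolis type, (2) is the larger of two explicit terms (Corollary 1). Under the drift conditions alone, only upper bounds on the forgetting time are obtained.

The proofs follow the family of one additional particle. Over a fixed number of steps this family is nearly an independent branching process, and the particles it displaces cannot be detected. The branching process survives $l$ generations with probability $O(1/l)$. That is small enough for the influence of the particle to evolve by the linearized exact flow, up to a subexponential factor.

### 1.3 Existing work

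The closest work is that of Karjalainen, Lee, Singh and Vihola [11]. They assume that the potentials and the one-step transition densities are bounded above and away from zero. Their Theorem 3.1 bounds the left side of (1) by $(1-\epsilon)^{\lfloor (n-k)/(c\log N)\rfloor}$, improving the bound $(1-\epsilon^N)^{n-k}$ of [13]. Their Theorem 4.2 gives a logarithmic lower bound in a two-state example without selection. The use of Hellinger distance for this problem comes from [11]. Their assumption excludes Metropolis kernels on continuous spaces, their exponential rate vanishes as $N\to\infty$, and their bounds do not establish a cutoff.

For Fleming–Viot systems, rates uniform in $N$ were obtained in [3, 9] when the interaction is weak relative to the mixing, and in [10] in a metastable regime. Stability of particle estimates on non-compact spaces is studied in [2, 6, 7, 15, 16]. In particular, Del Moral, Gerber and Jasra [6] obtain time-uniform errors of order $N^{-1/2}$. These estimates do not control the law of the whole configuration.

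Section 2 sets out the models. Section 3 expands the influence of a single particle. Sections 4 and 5 estimate this expansion in a supremum norm and in a quadratic norm, proving (1) and (2) respectively. Section 6 contains the applications.

## 2 Definitions

Let $\mathsf X$ be a standard Borel space and $V:\mathsf X\to[1,\infty)$ a measurable function. Finite measures on $\mathsf X$ are assumed to integrate $V^2$. Write $|\gamma|=\gamma(1)$, $w(\mu)=\mu(V^2)^{1/2}$ and $\|\nu\|_V=\sup_{|\varphi|\le V}|\nu(\varphi)|$. The $\mathbb L_2$ norm of a random variable is $\|\cdot\|_2$. An $r$-sample is a collection of $r$ independent draws.

For probability measures $p,q$ on any space, let $\|p-q\|_{tv}=\sup_E|p(E)-q(E)|$ and $H(p,q)^2=\int(\sqrt{dp}-\sqrt{dq})^2$. The following facts are elementary:
$$\|p-q\|_{tv}\le H(p,q)\le(2\|p-q\|_{tv})^{1/2},\qquad|p(\varphi^2)^{1/2}-q(\varphi^2)^{1/2}|\le H(p,q)\sup|\varphi|,\tag{3}$$
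$$H(p,q)\le\sup_\varphi\frac{|p(\varphi)-q(\varphi)|}{(p(\varphi^2)+q(\varphi^2))^{1/2}}\le\sqrt2\,H(p,q).\tag{4}$$
The supremum in (4) is attained at $\varphi=d(p-q)/d(p+q)$.

### 2.1 Feynman–Kac models and associated semigroups

Time ranges over a finite or infinite interval of integers. Given potentials $G_k$ and Markov kernels $M_k$, put
$$Q_{k+1}(x,dy)=G_k(x)M_{k+1}(x,dy),\qquad Q_{j:i}=Q_{j+1}\cdots Q_i,\qquad\Phi_{j:i}(\gamma)=\frac{\gamma Q_{j:i}}{\gamma Q_{j:i}(1)},$$
with $Q_{j:j}=Id$ and $\Phi_{k+1}=\Phi_{k:k+1}$. For a probability measure $\mu$ at time $j$, write
$$\eta_i=\Phi_{j:i}(\mu),\qquad\bar Q^\mu_{j:i}=Q_{j:i}/\mu Q_{j:i}(1),\qquad h^\mu_{j:i}=\bar Q^\mu_{j:i}(1).$$
The superscript $\mu$ is omitted when it is clear.

**(A1)** $0<G_k\le1$, and $\inf_k\inf_{\{V\le r\}}G_k>0$ for every $r$.

**(A2)** There exist $\lambda\in(0,1)$ and $b<\infty$ such that $\Phi_k(\mu)(V^p)\le\lambda\mu(V^p)+b$ for $p=1,2$, all $k$ and all probability measures $\mu$.

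This is the drift property discussed in the appendix of [15], imposed on both $V$ and $V^2$. Set $R=(b+1)/(1-\lambda)$, and let $\mathcal K$ be the set of probability measures with $\mu(V)\le R$. By (A1), (A2) and Markov's inequality, $Q_k(V^p)\le(1+b)V^p$, and there is $g>0$ such that
$$\gamma(V)\le(R+1)|\gamma|\quad\Longrightarrow\quad\gamma(G_k)\ge g|\gamma|\ \text{ and }\ \Phi_{k+1}(\gamma)\in\mathcal K.\tag{5}$$

**(A3)** There exist $A\ge1$ and $\rho\in(0,1)$ such that, for all $\mu\in\mathcal K$, $j\le i$ and $x$,
$$h^\mu_{j:i}(x)\le A,\qquad\|\delta_x\bar Q^\mu_{j:i}-h^\mu_{j:i}(x)\Phi_{j:i}(\mu)\|_V\le A\rho^{i-j}V(x).$$

The signed measure in (A3) is the derivative of $\Phi_{j:i}$ at $\mu$ in the direction $\delta_x-\mu$. Section 4.1 gives a way to verify this assumption.

### 2.2 Particle systems

For $\xi\in\mathsf X^N$ let $\eta_\xi=N^{-1}\sum_i\delta_{\xi^i}$. The particle chain $(\zeta_k)$ has transitions $P_{k:k+1}(\xi,\cdot)=\Phi_{k+1}(\eta_\xi)^{\otimes N}$, and $\eta_k^N=\eta_{\zeta_k}$. Define
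$$d(\xi,\xi')=\sum_i\big[V(\xi^i)+V(\xi'^i)\big]\mathbb I[\xi^i\ne\xi'^i],\qquad\mathcal V(\xi,\xi')=\eta_\xi(V^2)+\eta_{\xi'}(V^2).$$
Let $\mathrm{Lip}(f)$ be the Lipschitz constant with respect to $d$. Let $\mathcal L$ be the set of symmetric, universally measurable $f$ with $\mathrm{Lip}(f)\le1$. Symmetry is no restriction, since for $k<n$ the function $P_{k:n}f$ depends only on the symmetrization of $f$.

## 3 The influence of a single particle

In this section (A1)–(A3) hold, $N\ge8$, $f\in\mathcal L$ and $0\le n-j\le m$. Two kinds of constant are used, and both may change from line to line:

- $B$ depends only on the constants in the assumptions;
- $C$ may also depend on $m$ and on the parameter $c$ below.

Neither depends on $N$ or $f$. Time indices on $G,Q,\Phi$ are dropped within a single step.

Given $\mu$, let $X=(X_1,\dots,X_N)$ be an $N$-sample from $\mu$, and let $\Gamma_r=\sum_{i\le r}\delta_{X_i}$. The influence of a particle at $y$ is
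$$I^f_j(\mu;y)=\mathbb E\,D_{j,y}(X),\qquad D_{j,y}(\xi)=P_{j:n}f(y,\xi^2,\dots,\xi^N)-P_{j:n}f(\xi).$$
Then $\mu(I^f_j(\mu;\cdot))=0$, and the derivative of $\mu\mapsto\mu^{\otimes N}(P_{j:n}f)$ in the direction $\mu'-\mu$ is $N\mu'(I^f_j(\mu;\cdot))$.

For $j<n$ put $u_j(\gamma)=\Phi_{j+1}(\gamma)^{\otimes N}(P_{j+1:n}f)$, so that $P_{j:n}f(\xi)=u_j(\sum_i\delta_{\xi^i})$. Differentiation along $\gamma_\sigma=(1-\sigma)\gamma_0+\sigma\gamma_1$ gives
$$u_j(\gamma_1)-u_j(\gamma_0)=\int_0^1\frac{N}{\gamma_\sigma(G)}\int(\gamma_1-\gamma_0)Q(dz)\,I^f_{j+1}(\Phi(\gamma_\sigma);z)\,d\sigma.\tag{6}$$
Also,
$$I^f_j(\mu;y)=J^f_j(\mu;y)-\mu(J^f_j(\mu;\cdot)),\qquad J^f_j(\mu;y):=\mathbb E[u_j(\Gamma_{N-1}+\delta_y)-u_j(\Gamma_{N-1})].\tag{7}$$
Comparing independent runs and using (A2) gives the crude bounds
$$|u_j(\gamma)-u_j(\gamma')|\le BN\Big(\frac{\gamma(V)}{|\gamma|}+\frac{\gamma'(V)}{|\gamma'|}\Big),\qquad\|D_{j,y}(X)\|_2\le B(V(y)+Nw(\mu)).\tag{8}$$

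For $c>0$ let $\mathcal D_j(c)=\{\mu:\mu Q_{j:n}(1)\ge c\}$. By (5), $\mathcal K\subset\mathcal D_j(g^m)$. Suppose that $j<n$, $\mu\in\mathcal D_j(c)$ and $N/2\le r\le N$. Let $\gamma=\Gamma_r+\beta$, where $\beta$ is a fixed measure with $|\beta|\le N$. On the event
$$\mathsf E=\{\Gamma_rQ_{j:n}(1)\ge cN/4\}$$
we have $\gamma(G)\ge cN/4$ and $\Phi(\gamma)\in\mathcal D_{j+1}(c/8)$. Hoeffding's inequality, applied with one summand left out, gives
$$\mathbb P(\mathsf E^c)\le Ce^{-N/C},\qquad\mathbb E[\Gamma_r(V^2);\mathsf E^c]\le Ce^{-N/C}\mu(V^2).\tag{9}$$

**Lemma 1.** *Let $\mu\in\mathcal D_j(c)$. Then $\|D_{j,y}(X)\|_2\le C(V(y)+w(\mu))$. If $j<n$, the same bound holds for $|J^f_j(\mu;y)|$. Moreover, if $\gamma$ is as above and $Z$ is an $N$-sample from $\Phi(\gamma)$, then*
$$\|I^f_{j+1}(\Phi(\gamma);z)\|_2\le\|D_{j+1,z}(Z)\|_2\le C\big(V(z)+w(\mu)+\beta(V^2)^{1/2}\big).\tag{10}$$

*Proof.* Use backward induction on $j$, for all $c$ at once. At $j=n$ the first claim is the Lipschitz property.

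Suppose it holds at $j+1$. Apply it conditionally on $\Gamma_r$ on $\mathsf E$, and apply (8)–(9) on $\mathsf E^c$. Since $w(\Phi(\gamma))^2\le B\gamma(V^2)/N$, this gives (10).

Now take $r=N-1$. On $\mathsf E$ the factor $N/\gamma_\sigma(G)$ in (6) is at most $4/c$. Using (10) with $\beta=\sigma\delta_y$ there, and (8)–(9) on $\mathsf E^c$, gives
$$\|u_j(\Gamma_{N-1}+\delta_y)-u_j(\Gamma_{N-1})\|_2\le C(V(y)+w(\mu)).$$
Finally, $D_{j,y}(X)$ is the difference of two such increments, in one of which $y$ is replaced by an independent draw from $\mu$. ∎

The next lemma says that the size of a generation cannot be read from its children.

**Lemma 2.** *Let $\mu(G)\ge c$ and $N/2\le r<N$, and let $\beta$ be a finite measure. Let $p_r$ be the unconditional law of an $N$-sample $Z$ from $\Phi(\Gamma_r+\beta)$. Then $H(p_r,p_{r+1})\le CN^{-1/2}$.*

*Proof.* Put $S_r=(\Gamma_r+\beta)(G)$, $\bar s=\mathbb ES_r\ge cN/2$ and $\psi(x,s)=(1+G(x)/s)^{-N}$. Since $0\le\psi\le1$ and $0\le\partial_s\psi\le1/s$,
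$$|\psi(x,S_r)-\psi(x,\bar s)|\le2|S_r-\bar s|/\bar s,$$
and the right side has $\mathbb L_2$ norm at most $CN^{-1/2}$. Let $\omega=\mu(\psi(\cdot,\bar s))\ge e^{-2/c}$.

Generate $p_{r+1}$ by letting each member of $Z$ choose a parent. Let $T$ be the proportion of $X_1,\dots,X_{r+1}$ which are not chosen. By exchangeability, for bounded $\varphi$,
$$\mathbb E_{r+1}[\varphi(Z)T]=\mathbb E_{r+1}[\varphi(Z);X_{r+1}\text{ not chosen}]=\mathbb E_r[\varphi(Z)\,\mu(\psi(\cdot,S_r))].$$

The weight on the right is within $CN^{-1/2}$ of $\omega$ in $\mathbb L_2$. The same holds for $T$. Indeed, its conditional variance given the parents is at most $N/(r+1)^2$, by the Efron–Stein inequality. Its conditional mean is the average of $\psi(X_i,S_{r+1}-G(X_i))$, and these terms are within $CN^{-1/2}$ in $\mathbb L_2$ of the independent variables $\psi(X_i,\bar s)$, which have mean $\omega$. Hence
$$\omega|p_{r+1}(\varphi)-p_r(\varphi)|\le CN^{-1/2}\big(p_r(\varphi^2)+p_{r+1}(\varphi^2)\big)^{1/2},$$
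and (4) applies. ∎

It is classical in population genetics to approximate a rare family by a Poisson branching process. Given $\mu$ and a finite measure $\alpha$, let $\chi_j$ be a Poisson point measure of intensity $\alpha$. Given $\chi_i$, let $\chi_{i+1}$ be Poisson of intensity $\chi_iQ_{i+1}/\eta_i(G_i)$. Denote the law of $\chi_n$ by $\Lambda_j(\mu,\alpha)$.

**Lemma 3.** *For $\mu\in\mathcal K$ and $\sigma\in[0,1]$,*
$$\Lambda_j(\mu,\alpha)(\chi=0)\ge\exp\Big(-\frac{2A|\alpha|}{n-j+2}\Big),\qquad\Lambda_j(\mu,\sigma\alpha)\le e^{|\alpha|}\Lambda_j(\mu,\alpha).\tag{11}$$

*Proof.* The second bound already holds for the laws of $\chi_j$.

For the first, let $v_i(x)$ be the probability that an individual at $x$ at time $i$ has descendants at time $n$. Then $v_n=1$ and $v_i=1-\exp(-Q_{i+1}v_{i+1}/\eta_i(G_i))$. Fix $x$ and put $a_i=\bar Q_{j:i}v_i(x)/A$. The measure $\bar Q_{j:i}(x,\cdot)/A$ has mass at most one, so Jensen's inequality gives $a_i\le1-e^{-a_{i+1}}$. This implies $1/a_i\ge1/a_{i+1}+1/2$. As $a_n\le1$, we obtain $v_j\le2A/(n-j+2)$. The probability that $\chi_n=0$ is $e^{-\alpha(v_j)}$. ∎

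For a point measure $\chi$, let $f_\chi(\xi)$ be the mean value of $f$ after $|\chi|$ uniformly chosen coordinates of $\xi$ have been overwritten by the points of $\chi$. Set $f_\chi=0$ if $|\chi|>N$. Then $f_\chi\in\mathcal L$ and $f_0=f$. Write $\mu^\alpha=(N\mu+\alpha)/(N+|\alpha|)$.

**Lemma 4.** *For $\mu\in\mathcal D_j(c)$,*
$$\Big|I^f_j(\mu^\alpha;y)-\int\Lambda_j(\mu,\alpha)(d\chi)\,I^{f_\chi}_j(\mu;y)\Big|\le\frac{C(1+|\alpha|)^C}{\sqrt N}\big(V(y)+w(\mu)+\alpha(V^2)^{1/2}\big).$$

*Proof.* Write $\approx$ for equality up to an error of this size. If $|\alpha|>N^{1/4}$ the claim follows from (8), so assume $|\alpha|\le N^{1/4}$.

An $(N-1)$-sample from $\mu^\alpha$ has the form $\Gamma_{N-1-K}+\beta$. Here $K$ is binomial with parameters $N-1$ and $|\alpha|/(N+|\alpha|)$, and $\beta$ consists of $K$ draws from $\alpha/|\alpha|$. The law of $\beta$ is within $B(1+|\alpha|)^2/N$ in total variation of the Poisson law of intensity $\alpha$. Also $\mathbb P(K>N/4)\le Ce^{-N/C}$.

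*The case $j=n$.* For $|\chi|<N$ let
$$T(\chi)=\mathbb E\big[f(y,\chi,X_{|\chi|+2},\dots,X_N)-f(X_1,\chi,X_{|\chi|+2},\dots,X_N)\big].$$
Then $|T|\le V(y)+\mu(V)$ and $I_n^{f_\chi}(\mu;y)=(1-|\chi|/N)T(\chi)$. Changing the law of the first coordinate from $\mu^\alpha$ to $\mu$ costs at most $(\alpha(V)+|\alpha|\mu(V))/N$. Thus $I^f_n(\mu^\alpha;y)\approx\mathbb E\,T(\beta)$, and the claim follows.

*The inductive step.* Let $j<n$ and define
$$\Theta^f_\sigma(\mu,\beta;y)=\frac1{\mu(G)}\int Q(y,dz)\,\mathbb E\,I^f_{j+1}(\Phi(\Gamma_{N-1}+\beta+\sigma\delta_y);z).$$
For fixed $\beta$ with $K\le N/4$ points,
$$\begin{aligned}&\Big|\mathbb E\big[u_j(\Gamma_{N-1-K}+\beta+\delta_y)-u_j(\Gamma_{N-1-K}+\beta)\big]-\int_0^1\Theta^f_\sigma(\mu,\beta;y)\,d\sigma\Big|\\&\qquad\le C(1+K)N^{-1/2}\big(V(y)+w(\mu)+\beta(V^2)^{1/2}\big).\end{aligned}\tag{12}$$
To see this, apply (6). On $\mathsf E$ the factor $N/\gamma_\sigma(G)$ is within $C(1+K)N^{-1/2}$ of $1/\mu(G)$ in $\mathbb L_2$, so it can be replaced using (10) and Cauchy–Schwarz. The event $\mathsf E^c$ is negligible by (8)–(10). Then restore the $K$ missing parents one at a time, using Lemma 2 and (4) with the test function $D_{j+1,z}$, whose norms are bounded by (10).

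Average (12) over $\beta$. The event $K>N/4$ is negligible by (8) and (10), so
$$J^f_j(\mu^\alpha;y)\approx\mathbb E\int_0^1\Theta^f_\sigma(\mu,\beta;y)\,d\sigma.$$

Now put $\gamma=\Gamma_{N-1}+\sigma\delta_y$, $\nu=\Phi(\gamma)$ and $\alpha'=N\beta Q/\gamma(G)$. Then $\Phi(\gamma+\beta)=\nu^{\alpha'}$. On $\mathsf E$ we have $|\alpha'|\le CK$ and $\alpha'(V^2)\le C\beta(V^2)$. The inductive hypothesis therefore replaces $I^f_{j+1}(\nu^{\alpha'};z)$ by
$$\int\Lambda_{j+1}(\nu,\alpha')(d\chi)\,I^{f_\chi}_{j+1}(\nu;z),$$
with an admissible mean error. By Lemma 1 the integrand is bounded by $C(V(z)+w(\nu))$, uniformly in $\chi$.

Compare $\Lambda_{j+1}(\nu,\alpha')$ with the law of the original branching process given $\chi_j=\beta$. They differ only in the normalizing constants. On $\mathsf E$ these constants are bounded below, and they differ by at most $C\epsilon$, where
$$\epsilon=\max_{j<i\le n}|\gamma Q_{j:i}(1)/N-\mu Q_{j:i}(1)|,\qquad\|\epsilon\|_2\le CN^{-1/2}.$$
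Poisson laws of intensities $a\kappa$ and $a'\kappa$ satisfy $H^2\le(\sqrt a-\sqrt{a'})^2|\kappa|$. Changing one constant at a time shows that the two laws are at Hellinger distance at most $CK^{1/2}\epsilon$.

Make this replacement, and then replace the law of $\beta$ by the Poisson law. The result is
$$J^f_j(\mu^\alpha;y)\approx\int\Lambda_j(\mu,\alpha)(d\chi)\int_0^1\Theta^{f_\chi}_\sigma(\mu,0;y)\,d\sigma\approx\int\Lambda_j(\mu,\alpha)(d\chi)\,J^{f_\chi}_j(\mu;y),$$
where the last step is (12) with $K=0$. Since $\mu^\alpha\in\mathcal D_j(c/2)$, Lemma 1 gives $\mu^\alpha(J^f_j(\mu^\alpha;\cdot))\approx\mu(J^f_j(\mu^\alpha;\cdot))$. Equation (7) completes the induction. ∎

Some notation is needed for the main expansion. For $\nu\in\mathcal K$ at time $i<n$, let $\Gamma$ be the counting measure of an $(N-1)$-sample from $\nu$. Call $\Gamma$ *good* if $\Gamma(V)\le(R+1)(N-1)$. Put
$$\nu'=\Phi(\Gamma),\qquad\alpha_y=NQ(y,\cdot)/\Gamma(G),\qquad\Lambda_y=\Lambda_{i+1}(\nu',\alpha_y).$$
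Then $\Phi(\Gamma+\sigma\delta_y)=(\nu')^{\sigma\alpha_y}$. If $\Gamma$ is good, then $\nu'\in\mathcal K$ and $|\alpha_y|\le2/g$. Define
$$\Delta_i(\nu;y)=\mathbb E\Big[\int Q(y,dz)\int_{\chi\ne0}\Lambda_y(d\chi)\big(|I^{f_\chi}_{i+1}(\nu';z)|+|I^f_{i+1}(\nu';z)|\big);\ \Gamma\text{ good}\Big].$$
Starting from $\mu_j=\mu$, iterate the random map $\nu\mapsto\nu'$ to obtain $\mu_{j+1},\dots,\mu_n$. Let $\Omega_i$ be the event that all samples drawn before time $i$ are good.

**Proposition 1.** *Let $\mu\in\mathcal K$ and $L_i(y,\cdot)=(\delta_y-h_{j:n}(y)\mu)\bar Q_{j:i}$. Then*
$$I^f_j(\mu;y)=\sum_{i=j}^nL_ie_i(y),\tag{13}$$
*where $|e_n(z)|\le\mathbb E[|I^f_n(\mu_n;z)|;\Omega_n]$ and, for $i<n$,*
$$|e_i(z)|\le B\,\mathbb E\big[\Delta_i(\mu_i;z)+\mu_i(\Delta_i(\mu_i;\cdot));\Omega_i\big]+CN^{-1/2}\mu(V^2)V(z).$$

*Proof.* Fix $\nu\in\mathcal K$ at time $i$, and abbreviate $\Theta_\sigma(y)=\Theta^f_\sigma(\nu,0;y)$. When $\Gamma$ is good, apply Lemma 4 and the second bound in (11), noting that $I^{f_\chi}-I^f$ vanishes at $\chi=0$. The probability that $\Gamma$ is not good is at most $\nu(V^2)/(N-1)$, and on that event use (10) and Cauchy–Schwarz. This gives
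$$|\Theta_\sigma(y)-\Theta_0(y)|\le B\Delta_i(\nu;y)+CN^{-1/2}\nu(V^2)V(y).$$

By exchangeability, and because $\Gamma_NQ$ is proportional to $\Phi(\Gamma_N)$,
$$\nu(\Theta_1)=\frac1{N\nu(G)}\,\mathbb E\int\Gamma_NQ(dz)\,I^f_{i+1}(\Phi(\Gamma_N);z)=0.$$
So the centering term in (7) can be estimated through $\nu(\Theta_\sigma-\Theta_1)$. With (12) for $K=0$, this yields
$$|I^f_i(\nu;y)-\Theta_0(y)|\le B\big[\Delta_i(\nu;y)+\nu(\Delta_i(\nu;\cdot))\big]+CN^{-1/2}\nu(V^2)V(y).$$

Set $\varphi_i=\mathbb E[I^f_i(\mu_i;\cdot);\Omega_i]$, $e_n=\varphi_n$ and $e_i=\varphi_i-Q_{i+1}\varphi_{i+1}/\eta_i(G_i)$. Take $\nu=\mu_i$ in the last display and integrate over $\Omega_i$. It remains to replace $\mu_i(G_i)$ by $\eta_i(G_i)$, and $\Omega_i$ by $\Omega_{i+1}$, in the term $\Theta_0$. This costs at most $CN^{-1/2}\mu(V^2)V(y)$, by (10), Cauchy–Schwarz and the bounds
$$\mathbb E\mu_i(V^2)\le B\mu(V^2),\qquad\mathbb P(\Omega_i\setminus\Omega_{i+1})\le B\mu(V^2)/N,\qquad\|\mu_i(G_i)-\eta_i(G_i)\|_2\le CN^{-1/2}.$$
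The last of these follows by induction from
$$|\Phi(\nu)(\phi)-\Phi(\eta_i)(\phi)|\le\big(|(\nu-\eta_i)(Q\phi)|+|(\nu-\eta_i)(G)|\big)/g,\qquad|\phi|\le1.$$
This proves the bounds on $e_i$.

Finally, $\varphi_j=\sum_i\bar Q_{j:i}e_i$ and $\mu(\varphi_j)=0$, which together give (13). ∎

The kernels $L_i$ satisfy
$$\begin{aligned}&L_i(y,\cdot)=\big[\delta_y\bar Q_{j:i}-h_{j:i}(y)\eta_i\big]+\big[h_{j:i}(y)-h_{j:n}(y)\big]\eta_i,\\&|h_{j:i}(y)-h_{j:n}(y)|\le A^2\rho^{i-j}V(y).\end{aligned}\tag{14}$$
The inequality holds because $h_{j:n}(y)-h_{j:i}(y)$ is the integral of $h^{\eta_i}_{i:n}\le A$ against the first bracket.

## 4 Forgetting on non-compact spaces

**Theorem 1.** *Assume (A1)–(A3). There exist $\theta<1$ and $N_0$, depending only on the constants in the assumptions, such that (1) holds for all $N\ge N_0$, $k\le n$ and $\xi,\xi'$.*

*Moreover, for each $\rho'\in(\rho,1)$ there exist $C$ and $N_1$ such that, for $N\ge N_1$ and $t\ge0$,*
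$$\|P_{k:n}(\xi,\cdot)-P_{k:n}(\xi',\cdot)\|_{tv}\le C\big(N\rho'^{\,t}+(1+t)N^{-1/4}\big)\tag{15}$$
*whenever $n-k\ge t+1+\log\mathcal V(\xi,\xi')/\log(1/\lambda)$.*

Configurations with bounded $\mathcal V$ are thus forgotten within $(1+o(1))\log N/\log(1/\rho)$ steps. The proof is given after the following proposition.

**Proposition 2.** *Assume (A1)–(A3). Let $m\ge1$, $N\ge8$, $f\in\mathcal L$ and $\eta_\xi(V)\vee\eta_{\xi'}(V)\le R+1$. Then*
$$|P_{k:k+m}f(\xi)-P_{k:k+m}f(\xi')|\le\big(Bm^B\rho^m+CN^{-1/2}\mathcal V(\xi,\xi')\big)\,d(\xi,\xi').$$

*Proof.* We show by induction on $m=n-j$ that, for all $f\in\mathcal L$ and $\mu\in\mathcal K$,
$$|I^f_j(\mu;y)|\le\big(\kappa_m+CN^{-1/2}\mu(V^2)\big)V(y).\tag{16}$$
For $m=0$, any $\kappa_0\ge1+R$ will do.

For $j\le i<n$ put $l=n-i-1$. Lemma 3 gives $\Lambda_y(\chi\ne0)\le B/(l+1)$ when $\Gamma$ is good. The inductive hypothesis, applied to $f$ and $f_\chi$, therefore gives
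$$\Delta_i(\nu;y)\le\Big(\frac{B\kappa_l}{l+1}+CN^{-1/2}\nu(V^2)\Big)V(y).$$
By (14) and (A3), $\|L_i(y,\cdot)\|_V\le B\rho^{i-j}V(y)$. Proposition 1 now proves (16) with
$$\kappa_m=B\Big(\rho^m+\sum_{l<m}\rho^{m-l}\frac{\kappa_l}{l+1}\Big).$$
The numbers $x_m=\kappa_m\rho^{-m}$ satisfy $x_{m+1}=x_m(1+B/(m+1))$, so they grow polynomially.

To finish, apply (6) with $\gamma_0=N\eta_\xi$ and $\gamma_1=N\eta_{\xi'}$. By (5), $\gamma_\sigma(G)\ge gN$ and $\Phi(\gamma_\sigma)\in\mathcal K$. Use (16) and $\|\gamma_1-\gamma_0\|_V\le d(\xi,\xi')$. ∎

*Proof (Theorem 1).* Let
$$\mathsf C=\{\xi:\eta_\xi(V)\le R+1,\ \eta_\xi(V^2)\le N^{1/4}\}.$$
Choose $m$, and then $N_1$, so that the factor in Proposition 2 is at most $\rho'^{\,m}$ on $\mathsf C\times\mathsf C$.

Take $k=0$, and let $t_0$ be the first integer with $\lambda^{t_0}\mathcal V(\xi,\xi')\le1$. By (A2), both chains satisfy $\mathbb E\eta^N_s(V^2)\le\lambda^s\mathcal V+b/(1-\lambda)$. For $s\ge t_0$ they also satisfy
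$$\eta^N_s(V)\le R+\sum_{i=1}^s\lambda^{s-i}\big[\eta_i^N-\Phi_i(\eta^N_{i-1})\big](V).$$
The summands are martingale differences, and the sum has variance at most $B/N$. Hence $\mathbb P(\zeta_s\notin\mathsf C)\le BN^{-1/4}$ for $s\ge t_0$.

Give $\mathsf X$ a Polish topology which generates its $\sigma$-algebra and makes $V$ continuous. Then $d$ is a lower semicontinuous metric. By the Kantorovich–Rubinstein theorem [14, Theorem 1.14], the minimal mean of $d$ over couplings of two measures of equal mass is the largest difference of their integrals over 1-Lipschitz functions.

Couple the two laws at time $t_0$ arbitrarily, and restrict the coupling to $\mathsf C\times\mathsf C$. The integral of $d$ is then at most $2N(R+1)$. Propagate the two marginals for $m$ steps, couple them optimally, and restrict to $\mathsf C\times\mathsf C$ again. By Proposition 2 and duality, this multiplies the integral of $d$ by at most $\rho'^{\,m}$. The marginals remain dominated by the true laws, so each restriction loses mass at most $BN^{-1/4}$. Repeating $\lfloor t/m\rfloor$ times proves (15), since $d\ge2$ off the diagonal and total variation distance does not increase with time.

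For (1) we use a weighted metric as in Hairer and Mattingly [8]. By (15) there is a constant $c_0$ such that, for large $N$ and $T=\lceil c_0\log N\rceil$, we have $\lambda^T\le1/N$, and the total variation distance after $T$ steps is at most $N^{-1/5}$ whenever $\mathcal V\le N$. Let
$$d_*(\xi,\xi')=\mathbb I[\xi\ne\xi']\big(1+N^{-1/2}\mathcal V(\xi,\xi')\big).$$
For $\xi\ne\xi'$, a maximal coupling after $T$ steps has mean $d_*$ at most
$$\|P_{k:k+T}(\xi,\cdot)-P_{k:k+T}(\xi',\cdot)\|_{tv}+N^{-1/2}\Big(\frac{\mathcal V}N+\frac{2b}{1-\lambda}\Big).$$
Considering $\mathcal V\le N$ and $\mathcal V>N$ separately shows that this is at most $N^{-1/6}d_*(\xi,\xi')$ for large $N$.

Thus every $T$ steps contract $d_*$-Lipschitz constants by $N^{-1/6}$. Indicator functions are 1-Lipschitz, so the left side of (1) is at most $2\mathcal VN^{-\lfloor(n-k)/T\rfloor/6}$. This gives (1) with $\theta=\exp(-1/(6c_0+6))$. ∎

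### 4.1 Verifying assumption (A3)

The following lemma adapts the $h$-transform argument of [15, section 3].

**Lemma 5.** *Assume (A1) and (A2). Suppose that for every $r\ge1$:*

1. *there are $\varepsilon_r>0$ and a probability measure $\nu_r$ such that $M_k(x,\cdot)\ge\varepsilon_r\nu_r$ for all $k$ and all $x$ with $V(x)\le r$;*
2. *there is $A_r<\infty$ such that $h^\mu_{j:i}\le A_r$ whenever $j\le i$ and $\mu(V)\le r$.*

*Then (A3) holds.*

*Proof.* Let $\nu\in\mathcal K$ and $K>0$. Applying (A2) to the normalization of $\nu+K\delta_x/V(x)$ gives
$$QV(x)\le\nu(G)\Big(\lambda+\frac{\lambda R+b}K\Big)V(x)+\lambda(R+K)+b.$$
For large $K$ this reads $QV/\nu(G)\le\lambda'V+b'$ with $\lambda'<1$.

Fix $\mu\in\mathcal K$ and $j\le n$. Put
$$h_i=h^{\eta_i}_{i:n},\qquad U_i=V/h_i,\qquad S_{i+1}(x,dy)=\frac{Q_{i+1}(x,dy)h_{i+1}(y)}{\eta_i(G_i)h_i(x)}.$$
We have $h_i\le A_R$. Also $h_i\ge1/A_r$ on $\{V\le r\}$, because $1/h_i(x)=\eta_i(h^{\delta_x}_{i:n})$. Hence the Markov kernels $S_{i+1}$ satisfy $S_{i+1}U_{i+1}\le\lambda''U_i+b''$, with uniform constants and $\lambda''<1$. They also satisfy a uniform minorization on each set $\{U_i\le r\}\subset\{V\le rA_R\}$.

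Let $\varepsilon$ be the minorization constant for $r=4b''/(1-\lambda'')$, and put $\delta=\varepsilon/(4b'')$. As in [8], a maximal coupling contracts the mean of
$$\mathbb I[x\ne x']\big(1+\delta U_i(x)+\delta U_i(x')\big)$$
from time $i$ to time $i+1$ by a uniform factor $\rho<1$. One uses the minorization if $U_i(x)+U_i(x')\le r$, and the drift otherwise.

Since $\delta_xS_{j+1}\cdots S_n=\Phi_{j:n}(\delta_x)$ and $U_n=V$, it follows that
$$\|\Phi_{j:n}(\delta_x)-\Phi_{j:n}(\delta_{x'})\|_V\le B\rho^{n-j}(U_j(x)+U_j(x')).$$
Multiply by $h_j(x)$ and integrate against $h_j(x')\mu(dx')$ to obtain (A3). ∎

## 5 The forgetting time

Let $H_{k:n}=\sup_{x,x'}H(\Phi_{k:n}(\delta_x),\Phi_{k:n}(\delta_{x'}))$. By convexity of $H^2$, this also bounds the distance between flows started from arbitrary measures.

**(A4)** There exist $g>0$, $A_0<\infty$ and $\rho\in(0,1)$ such that $g\le G_k\le1$ and $H_{k:n}\le A_0\rho^{n-k}$ for all $k\le n$.

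For such potentials, (3) shows that (A4) holds for some $\rho$ exactly when the flow forgets exponentially and uniformly in total variation. This includes the multi-step mixing models of [4, section 4.3].

Under (A4),
$$h^\mu_{j:i}(x)=\prod_{k=j}^{i-1}\frac{\Phi_{j:k}(\delta_x)(G_k)}{\eta_k(G_k)}\in[1/A,A]$$
for a constant $A$. Thus (A1)–(A3) hold with $V\equiv1$ and the same $\rho$. Every probability measure then belongs to $\mathcal K$, and every sample is good.

**Theorem 2.** *Assume (A4), and let $\beta^N_{k:n}=\sup_{\xi,\xi'}\|P_{k:n}(\xi,\cdot)-P_{k:n}(\xi',\cdot)\|_{tv}$.*

*(a) For each $\rho'\in(\rho,1)$ there exist $C$ and $N_0$ such that $\beta^N_{k:n}\le C\sqrt N\rho'^{\,n-k}$ for all $N\ge N_0$ and $k\le n$.*

*(b) For all $N$ and $k<n$, $\ \beta^N_{k:n}\ge1-B\sqrt{n-k}/(\sqrt NH_{k:n})$.*

*(c) If the model is time-homogeneous, then $\rho_H=\lim_tH_{0:t}^{1/t}$ exists and (2) holds. The limit in (2) is zero if $\rho_H=0$.*

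The proof is postponed. Part (a) rests on a quadratic gradient bound, in the manner of Bakry and Émery [1], for the Efron–Stein seminorm
$$\mathcal S(f)^2=\sup\frac1N\sum_{i=1}^N\mathbb E\big[(f(Y)-f(Y^{(i)}))^2\big].$$
The supremum is over all laws of $Y\in\mathsf X^N$ with independent coordinates, and $Y^{(i)}$ is $Y$ with its $i$th coordinate redrawn. Dirac marginals are allowed, so $\mathcal S(f_\chi)\le\mathcal S(f)$. For $k<n$, the triangle inequality gives
$$\mathcal S(P_{k:n}f)^2\le4\sup_\xi\frac1N\sum_i\big(u_k(N\eta_\xi)-u_k(N\eta_\xi-\delta_{\xi^i})\big)^2.\tag{17}$$

For $f\in\mathcal L$ define $W^f_n(\mu;y)=\mathbb E[D_{n,y}(X)^2]$. For $j<n$, with $\gamma=\Gamma_{N-1}+\delta_y$, define
$$W^f_j(\mu;y)=\mathbb E\Big[\frac N{\gamma(G)}\int Q(y,dz)\,W^f_{j+1}(\Phi(\gamma);z)\Big].\tag{18}$$
This is the expected sum of squared differences of $f$ over the descendants of $y$. Each $W^f_j(\mu;y)$ is the mean of a function of an $N$-sample from $\mu$, and that function takes values in $[0,C]$. By exchangeability, $\mu(W^f_j(\mu;\cdot))=\mathbb E\,\nu(W^f_{j+1}(\nu;\cdot))$ with $\nu=\Phi(\Gamma_N)$. Hence
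$$\mu(W^f_j(\mu;\cdot))\le\mathcal S(f)^2.\tag{19}$$

**Lemma 6.** *Under (A4), for $f\in\mathcal L$,*
$$\Big(\int\Lambda_j(\mu,\alpha)(d\chi)\,W^{f_\chi}_j(\mu;y)\Big)^{1/2}\le W^f_j(\mu^\alpha;y)^{1/2}+C(1+|\alpha|)^CN^{-1/2}.$$

*Proof.* Put $\epsilon_N=C(1+|\alpha|)^CN^{-1/2}$, and write $a\preceq a'$ for $\sqrt a\le\sqrt{a'}+\epsilon_N$. For means of bounded non-negative functions, (3) and Minkowski's inequality show that this relation permits:

- a change of law of size $\epsilon_N$ in Hellinger distance, or of size $\epsilon_N^2$ in total variation;
- multiplication by a factor within $\epsilon_N$ of one in $\mathbb L_2$.

We may assume $|\alpha|\le N^{1/4}$. Use $\beta,K,\alpha'$ as in the proof of Lemma 4.

For $j=n$ and $|\chi|<N$, Jensen's inequality bounds $W_n^{f_\chi}(\mu;y)$ by the mean square of the difference defining $T(\chi)$ in that proof. Now change the law of $\chi$ to that of $\beta$, and the law of $X_1$ to $\mu^\alpha$. The cost is at most $B(1+|\alpha|)^2/N$ in total variation, and the result is $W^f_n(\mu^\alpha;y)$.

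For $j<n$, with $\gamma=\Gamma_{N-1}+\delta_y$,
$$\begin{aligned}\int\Lambda_j(\mu,\alpha)(d\chi)W^{f_\chi}_j(\mu;y)&\preceq\frac1{\mu(G)}\mathbb E\int Q(y,dz)\int\Lambda_{j+1}(\Phi(\gamma),\alpha')(d\chi)\,W^{f_\chi}_{j+1}(\Phi(\gamma);z)\\&\preceq\frac1{\mu(G)}\mathbb E\int Q(y,dz)\,W^f_{j+1}(\Phi(\Gamma_{N-1}+\beta+\delta_y);z)\\&\preceq\frac1{\mu(G)}\mathbb E\int Q(y,dz)\,W^f_{j+1}(\Phi(\Gamma_{N-1-K}+\beta+\delta_y);z)\\&\preceq W^f_j(\mu^\alpha;y).\end{aligned}$$
The first line replaces the prefactor in (18) and uses the two comparisons of branching laws from Lemma 4. The second is the inductive hypothesis. The third is $K$ applications of Lemma 2, the event $K>N/4$ being negligible. The last restores the prefactor. ∎

**Proposition 3.** *Under (A4), for $m\ge1$, $N\ge8$ and symmetric $f$,*
$$\mathcal S(P_{k:k+m}f)\le Be^{B\sqrt m}\rho^m\,\mathcal S(f)+CN^{-1/2}\,\mathrm{Lip}(f).$$

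*Proof.* By homogeneity take $f\in\mathcal L$. We first show by induction on $m=n-j$ that, for all $f\in\mathcal L$ and all $\mu$,
$$|I^f_j(\mu;y)|\le\kappa_m\big(W^f_j(\mu;y)^{1/2}+\mathcal S(f)\big)+CN^{-1/2}.\tag{20}$$
For $m=0$ this is Jensen's inequality, with any $\kappa_0\ge1$.

Use the notation of Proposition 1, with $l=n-i-1$. Lemma 6, followed by a change of prefactor, gives
$$\Big(\frac1{\nu(G)}\mathbb E\int Q(y,dz)\int\Lambda_y(d\chi)\,W^{f_\chi}_{i+1}(\nu';z)\Big)^{1/2}\le W^f_i(\nu;y)^{1/2}+CN^{-1/2}.\tag{21}$$
By Lemma 3, $\Lambda_y(\chi\ne0)\le B/(l+1)$. Keeping only the term $\chi=0$, the same lemma gives
$$W^f_{i+1}(\nu';z)\le e^{B/(l+1)}\int\Lambda_y(d\chi)\,W^{f_\chi}_{i+1}(\nu';z).\tag{22}$$

Insert the inductive hypothesis for $f$ and $f_\chi$ into the definition of $\Delta_i$. Cauchy–Schwarz and (21)–(22) give
$$\Delta_i(\nu;y)\le\frac{B\kappa_l}{\sqrt{l+1}}\big(W^f_i(\nu;y)^{1/2}+\mathcal S(f)\big)+CN^{-1/2}.$$
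Write $\bar W_i=\mathbb E\,W^f_i(\mu_i;\cdot)$. Using (19) for the centering term,
$$|e_n|\le\bar W_n^{1/2},\qquad|e_i|\le\frac{B\kappa_l}{\sqrt{l+1}}\big(\bar W_i^{1/2}+\mathcal S(f)\big)+CN^{-1/2}.\tag{23}$$

Next take $\nu=\mu_i$ in (21)–(22) and average. Since $\|\mu_i(G_i)-\eta_i(G_i)\|_2\le CN^{-1/2}$,
$$\big(Q_{i+1}\bar W_{i+1}/\eta_i(G_i)\big)^{1/2}\le e^{B/(n-i)}\bar W_i^{1/2}+CN^{-1/2}.$$
With $a_m=\exp(B\sum_{r=1}^m1/r)$, iteration yields
$$(\bar Q_{j:i}\bar W_i)^{1/2}\le\frac{a_m}{a_{n-i}}\,W^f_j(\mu;\cdot)^{1/2}+CN^{-1/2}.\tag{24}$$

The Hellinger rate enters through (14), (4) and (A4), which give
$$|L_i\varphi(y)|\le B\rho^{i-j}\big(\bar Q_{j:i}(\varphi^2)(y)+\mu\bar Q_{j:i}(\varphi^2)\big)^{1/2}.$$
Apply this to each term of (13), and use (23), (24) and (19). This proves (20) with
$$\kappa_m=Ba_m\Big(\rho^m+\sum_{l<m}\rho^{m-l}\frac{\kappa_l}{a_l\sqrt{l+1}}\Big).$$
The numbers $x_m=\kappa_m/(a_m\rho^m)$ satisfy $x_{m+1}=x_m(1+B/\sqrt{m+1})$. Therefore $\kappa_m\le Be^{B\sqrt m}\rho^m$.

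Now let $n=k+m$, $\gamma=N\eta_\xi$ and $x=\xi^i$. Apply (6) between $\Gamma=\gamma-\delta_x$ and $\gamma$. Then use, in order, Lemma 4, the second bound in (11), inequality (20) for $f_\chi$, and Lemma 6. Since $\Phi(\Gamma)^{\alpha_x}=\Phi(\gamma)$, the result is
$$|u_k(\gamma)-u_k(\gamma-\delta_x)|\le B\kappa_{m-1}\Big[\Big(\int Q(x,dz)W^f_{k+1}(\Phi(\gamma);z)\Big)^{1/2}+\mathcal S(f)\Big]+CN^{-1/2}.$$
Square and average over $i$. As $\gamma Q/N\le\Phi(\gamma)$, the claim follows from (19) and (17). ∎

*Proof (Theorem 2).* (a) Let $f$ be symmetric with $|f|\le1$. We first show that
$$\mathcal S(P_{n-1:n}f)\le BN^{-1/2}.\tag{25}$$
Fix $\gamma=N\eta_\xi$ at time $n-1$, and let $E_i$ be the event that $\xi^i$ has no child. Then $\mathbb P(E_i)\ge e^{-2/g}$ and
$$u_{n-1}(\gamma-\delta_{\xi^i})-u_{n-1}(\gamma)=\mathrm{Cov}(f(\zeta_n),\mathbb I_{E_i})/\mathbb P(E_i).$$
Each child chooses a given parent with probability at most $1/(gN)$. The Efron–Stein inequality over these choices gives $\mathrm{Var}(\sum_ic_i\mathbb I_{E_i})\le(2/g)\sum_ic_i^2$ for all real $c_i$. By duality the squared covariances sum to at most $2/g$, and (17) gives (25).

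Choose $\rho_1\in(\rho,\rho')$. Choose $m$, and then $N_0$, so that the factor in Proposition 2 and the coefficient of $\mathcal S(f)$ in Proposition 3 are both at most $\rho_1^m$. Let $F_r=P_{n-1-rm:n}f$. Since $\mathrm{Lip}(F_0)\le1$, the two propositions and (25) give
$$\mathrm{Lip}(F_r)\le\rho_1^{rm},\qquad\mathcal S(F_r)\le C(r+1)\rho_1^{rm}N^{-1/2}.$$

Let $\mu_\sigma=(1-\sigma)\mu+\sigma\mu'$, and let $I_\sigma=I^f_{n-1-rm}(\mu_\sigma;\cdot)$. Jensen's inequality gives $\mu_\sigma(I_\sigma^2)\le\mathcal S(F_r)^2$. Hence
$$\begin{aligned}|\mu'^{\otimes N}(F_r)-\mu^{\otimes N}(F_r)|&\le N\int_0^1|(\mu'-\mu)(I_\sigma)|\,d\sigma\\&\le N\mathcal S(F_r)\int_0^1\big(\sigma^{-1/2}+(1-\sigma)^{-1/2}\big)d\sigma=4N\mathcal S(F_r).\end{aligned}$$
One step of the particle chain from any configuration has a law of the form $\mu^{\otimes N}$. So $\beta^N_{n-2-rm:n}\le C(r+1)\sqrt N\rho_1^{rm}$, which implies (a).

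(b) Take $k=0$, and start all particles at $x$. Let $p=\Phi_{0:n}(\delta_x)$ and $Z_s=\prod_{i<s}\eta^N_i(G_i)/\eta_i(G_i)$. For bounded $\psi$, the process $Z_s\eta^N_s(\bar Q^{\eta_s}_{s:n}\psi)$ is a martingale running from $p(\psi)$ to $Z_n\eta^N_n(\psi)$.

Taking $\psi=1$ gives $\mathbb P(\max_sZ_s>K)\le A/K$. Since $(\bar Q\psi)^2\le A\bar Q(\psi^2)$, the $s$th increment has second moment at most $AKp(\psi^2)/N$ on the predictable event $\{Z_s\le K\}$. Chebyshev's inequality and optimization over $K$ give
$$\mathbb P\big(|Z_n\eta^N_n(\psi)-p(\psi)|\ge\epsilon\big)\le\frac{2A}\epsilon\Big(\frac{n\,p(\psi^2)}N\Big)^{1/2}.$$

Let $q=\Phi_{0:n}(\delta_{x'})$ and $\varphi=d(p-q)/d(p+q)$. Then
$$\ell^2:=(p-q)(\varphi)=(p+q)(\varphi^2)\ge H(p,q)^2.$$
Apply the last probability bound with $(\psi,\epsilon)=(1,1/2)$ and with $(\varphi-p(\varphi),\ell^2/4)$. It follows that $|\eta^N_n(\varphi)-p(\varphi)|<\ell^2/2$, except with probability at most $B\sqrt{n/N}/\ell$. The corresponding statement holds for $x'$ and $q$. The two events are disjoint, which proves (b).

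(c) Write $\Phi=\Phi_{0:t}$. Given $\nu,\nu'$ and $\varphi$, put $h=h^{\nu'}_{0:t}$ and
$$\psi(x)=h(x)\big[\Phi(\delta_x)(\varphi)-\Phi(\nu')(\varphi)\big].$$
Then $\Phi(\nu)(\varphi)-\Phi(\nu')(\varphi)=(\nu-\nu')(\psi)/\nu(h)$. By (4),
$$(\nu+\nu')(\psi^2)\le BH_{0:t}^2\,\big(\Phi(\nu)+\Phi(\nu')\big)(\varphi^2).$$
Using (4) again gives $H(\Phi(\nu),\Phi(\nu'))\le BH_{0:t}H(\nu,\nu')$; compare [12] for Markov kernels.

Thus $BH_{0:t}$ is submultiplicative. By Fekete's lemma, $\rho_H$ exists and $BH_{0:t}\ge\rho_H^t$. Assumption (A4) holds with every $\rho\in(\rho_H,1)$, so (a) gives the upper bound in (2). Part (b) gives the lower bound. ∎

## 6 Application

Return to section 1.1. Suppose that $\pi$ is positive, bounded and continuously differentiable, with
$$\lim_{|x|\to\infty}\frac x{|x|}\cdot\nabla\log\pi(x)=-\infty,\qquad\limsup_{|x|\to\infty}\frac x{|x|}\cdot\frac{\nabla\pi(x)}{|\nabla\pi(x)|}<0.$$
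Suppose that the proposal increments have a fixed symmetric density which is bounded away from zero on compact sets. Fix $\tau_*\in(0,1]$, and put $\bar\pi=\pi/\sup\pi$ and $V=\bar\pi^{-\tau_*/4}$.

**Theorem 3.** *There exist $\theta<1$ and $N_0$ with the following property. Let $N\ge N_0$, $n\ge1$ and $\tau_*\le\tau_0\le\dots\le\tau_n=1$. The laws of $\zeta_n$ under the initializations $\mu^{\otimes N}$ and $\mu'^{\otimes N}$ differ in total variation by at most*
$$\sqrt N\,\theta^n\big[\mu(V^2)+\mu'(V^2)\big].$$

*Proof.* The proof of [15, Proposition 2] establishes two facts for the Metropolis kernels with exponents in $[\tau_*,1]$. They satisfy a common geometric drift inequality for $V^2$, and a common minorization on each of its sublevel sets. Jensen's inequality then gives a common drift for $V$.

The potential $G_k=V^{-4(\tau_{k+1}-\tau_k)/\tau_*}$ satisfies (A1) and is a non-increasing function of $V$. As in [15], this implies $\mu(G_kV^p)\le\mu(G_k)\mu(V^p)$, which gives (A2).

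The increments of $\tau$ sum to at most one. Jensen's inequality and the drift therefore give
$$\mu Q_{j:i}(1)\ge\exp\Big(-\frac4{\tau_*}\Big[\mu(V)+\frac b{1-\lambda}\Big]\Big).$$
Since $Q_{j:i}(1)\le1$, Lemma 5 applies, with constants independent of $n$ and of the schedule. Integrate (1) over the two initial laws. ∎

One may take $\mu'\propto\pi^{\tau_0}$. So after $O(\log N)$ steps, no statistic of the final population can reliably distinguish a mis-specified initialization from the correct one.

The potentials need not be close to constant. Consider the harmonic oscillator model, as in [2, 6]. Take $M(x,\cdot)=\mathcal N(Fx,\Sigma)$, $G(x)=e^{-x^\top Sx/2}$ and $V(x)=1+x^\top Sx$, where $\Sigma$, $S$ and $S-F^\top SF$ are positive definite. Assumptions (A1) and (A2) follow as above, and the first condition of Lemma 5 is clear.

For the second condition, let $\mu(V)\le r$, so that $\eta_i(G)\ge g_r>0$. Choose a ball $\mathsf B$ with $\sup_xQ(x,\mathsf B^c)\le g_r/2$. The density of $\eta_{i+1}$ is bounded below on $\mathsf B$, so $Q(x,\cdot\cap\mathsf B)\le c_r\eta_{i+1}$ for a constant $c_r$. Hence
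$$\sup h^{\eta_i}_{i:n}\le c_r/g_r+\tfrac12\sup h^{\eta_{i+1}}_{i+1:n}.$$
These functions are therefore uniformly bounded, and Theorem 1 applies.

Finally, Theorem 2 separates two effects for kernels of Metropolis type.

**Corollary 1.** *Consider a time-homogeneous model satisfying (A4), with*
$$Q(x,dy)=r(x)\delta_x(dy)+q(x,y)\nu(dy).$$
*Here $\nu$ is a non-atomic probability measure and $q$ is bounded above and away from zero. Let $\eta$ be the fixed point of the flow, and put*
$$z=\eta(G),\qquad r_*=\sup r/z,\qquad\rho_{tv}=\limsup_t\,\sup_{x,x'}\|\Phi_{0:t}(\delta_x)-\Phi_{0:t}(\delta_{x'})\|_{tv}^{1/t}.$$
*Then, for every $\varepsilon\in(0,1)$,*
$$\lim_{N\to\infty}\frac{t_N(\varepsilon)}{\log N}=\max\Big\{\frac1{2\log(1/\rho_{tv})},\ \frac1{\log(1/r_*)}\Big\}.$$

*Proof.* The flow is Cauchy in total variation, so $\eta$ exists. We must show that $\rho_H=\rho_{tv}\vee\sqrt{r_*}$.

The measure $\Phi_{0:t}(\delta_x)$ has an atom at $x$ of mass $(r(x)/z)^t/h^\eta_{0:t}(x)$. For $x'\ne x$, the measure $\Phi_{0:t}(\delta_{x'})$ has no atom there. Together with (3), this gives $\rho_H\ge\rho_{tv}\vee\sqrt{r_*}$ and $r_*\le\rho_{tv}$.

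The rest of $\delta_xQ^t/z^t$ has $\nu$-density
$$y\mapsto\sum_{s<t}(r(y)/z)^s\,z^{-(t-s)}\,\delta_xQ^{t-1-s}(q(\cdot,y)).$$
The measure $\eta$ has density $\sum_{s\ge0}(r(y)/z)^s\,\eta(q(\cdot,y))/z$, which is bounded away from zero. Fix $\rho'\in(\rho_{tv},1)$. As in (14),
$$\|\delta_xQ^u/z^u-h^\eta_{0:t}(x)\eta\|_1\le C\rho'^{\,u},\qquad u\le t.$$
So the first density differs from $h^\eta_{0:t}(x)$ times the second by at most $C(t+1)\rho'^{\,t}$, uniformly. Hence $H_{0:t}^2\le C(r_*^t+(t+1)^2\rho'^{\,2t})$, which gives the reverse inequality. ∎

The first term in the maximum is the time taken for the bias of the flow to fall below the sampling noise. The second is the time taken for the last lineage which has never moved to disappear.
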